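# Convex Approximation Sets with Few Solutions per Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a classic approximation set of a problem with $d$ objectives, a single solution approximates each feasible image. In a convex approximation set, up to $d$ solutions may have to be combined for this purpose. We ask what it costs to allow only $k$ solutions per combination.

For convex instances, we determine the worst-case cardinality needed for quality $1+\varepsilon$ up to constant factors, for all $d$ and $k$. Its dependence on $\varepsilon$ is $\varepsilon^{-\gamma}$, where

$$\gamma=\frac{d-1}{2}\cdot\left(1-\binom{d-1}{k}\Big/\binom{2d-2}{k}\right)^{-1}.$$

Sets of this cardinality can be computed in polynomial time from any convex approximation set. For nonconvex minimization problems, the restriction costs a factor of at most $d/k$ in quality. Under the Small Set Expansion Hypothesis, this factor is optimal for the multiobjective minimum $s$-$t$-cut problem.

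**Keywords:** Multi-Objective Optimization; Convex Approximation Sets; Sparse Convex Combinations; Macbeath Regions

## 1 Introduction

The nondominated set of a multiobjective optimization problem is usually too large to be listed, so it is replaced by a small set of solutions with a provable quality. Two such replacements are standard. An *approximation set* (Papadimitriou and Yannakakis, 2000) matches each feasible image, up to a given factor, by the image of one stored solution. A *convex approximation set* (Diakonikolas and Yannakakis, 2008) may use a convex combination of stored images instead.

Helfrich, Ruzika, and Thielen (2023) contrast the two notions and show how to compute the second one efficiently from any exact or approximate algorithm for the weighted sum scalarization. Their definition puts no limit on the number of solutions in a combination. With $d$ objectives, $d$ solutions always suffice.

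This number matters once a combination is to be carried out. A lottery over solutions requires each of them to be prepared. In radiation therapy, the effort of delivering an average of stored treatment plans grows with the number of plans involved (Craft and Richter, 2013). We therefore ask: *what is lost if each combination may contain only $k$ solutions?* The classic notion is the case $k=1$, and the convex notion is the case $k=d$.

### 1.1 Related Literature

Suppose that all objective values lie in $[\mathrm{LB},\mathrm{UB}]$, and let $R=\log_2(\mathrm{UB}/\mathrm{LB})$. Papadimitriou and Yannakakis (2000) obtain $(1+\varepsilon)$-approximation sets of cardinality $O((R/\varepsilon)^{d-1})$. For maximization over a convex image set, Compton et al. (2026) give bounds that do not depend on $R$. With unrestricted combinations, the exponent of $1/\varepsilon$ drops to $(d-1)/2$, as in the approximation of convex bodies by polytopes (Dudley, 1974; Bronshteyn and Ivanov, 1975). We claim no novelty for these two extreme exponents. The convex and parametric approximation algorithms of Helfrich et al. (2022, 2023) and Nemesch et al. (2025, 2026) do not restrict the combinations.

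Sparse combinations are studied by Blum, Har-Peled, and Raichel (2016), who use $O(1/\varepsilon^2)$ points per combination. For fixed $d$ and small $\varepsilon$, this does not improve on $d$ points. Closest to our question is the work of Craft and Richter (2013), who analyze navigation among given treatment plans when only a few plans may be active; see also Fredriksson and Bokrantz (2013). We are not aware of earlier work that determines how many solutions must be stored for any $k$ with $1<k<d$.

For minimization problems, weighted sums yield classic approximation sets of quality arbitrarily close to $d$ (Glaßer et al., 2010). For the minimum $s$-$t$-cut problem, Papadimitriou and Yannakakis (2000) rule out a fully polynomial scheme with two objectives unless $\mathsf P=\mathsf{NP}$. This leaves open whether the factor $d$ can be improved.

Our construction uses the regions of Macbeath (1952) and their stability, which goes back to Ewald, Larman, and Rogers (1970). Lemma 3.2 is an integral counterpart of a volume-sensitive bound of Arya et al. (2022). Its proof borrows a change of variables from Klartag (2006).

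### 1.2 Our Contribution

For convex instances, which include multiobjective linear programs, we show that the worst-case number of stored solutions is

$$\Theta\big(R^{d-1}\varepsilon^{-\gamma(d,k)}\big)\ \text{ for minimization},\qquad \Theta\big(\varepsilon^{-\gamma(d,k)}\big)\ \text{ for maximization}.$$

The first values of the exponent are as follows.

| $\gamma(d,k)$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $d=3$ | 2 | 6/5 | 1 | | |
| $d=4$ | 3 | 15/8 | 30/19 | 3/2 | |
| $d=5$ | 4 | 28/11 | 28/13 | 140/69 | 2 |

Every additional solution up to $k=d$ lowers the exponent, but almost all of the gain comes from the first few, since $\gamma(d,k)\le\frac{d-1}{2}(1-2^{-k})^{-1}$. Pairs remove at least a third of the classic exponent. With $\lceil\log_2 d\rceil$ solutions, the exponent is within $1/2$ of its unrestricted value. The upper bound is attained by a polynomial-time procedure that can be appended to the algorithm of Helfrich et al. (2023) and solves no further weighted sum problems.

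For nonconvex problems, we show that $d/k$ is the approximation threshold of the multiobjective minimum $s$-$t$-cut problem under the Small Set Expansion Hypothesis. To our knowledge, this is new even for $k=1$. We do not determine the cardinality exponent of nonconvex instances. We do prove that extending our formula to them would improve the known exponent in Heilbronn's triangle problem.

Section 2 fixes the notation, and Section 3 develops the geometric tools. Section 4 presents the algorithm, and Section 5 the matching lower bound. Section 6 treats nonconvex instances.

## 2 Preliminaries

Throughout, $d\ge2$ is constant, $m:=d-1$, and $1\le k\le d$. Implicit constants depend only on $d$ unless stated otherwise. We write $\leqq$ for the component-wise order, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. A set $A$ is *symmetric* if $A=-A$.

An instance $(X,f)$ consists of a nonempty feasible set $X$ and objectives $f=(f_1,\dots,f_d)$, which are either all minimized or all maximized.

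**Definition 2.1.** Let $\beta\ge1$. A set $S\subseteq X$ is a *$(\beta,k)$-set* if, for each $x\in X$, some convex combination $y$ of at most $k$ points of $f(S)$ satisfies $y\leqq\beta f(x)$ in the case of minimization, or $y\geqq f(x)/\beta$ in the case of maximization. If any finite number of points is allowed, $S$ is a *$\beta$-convex approximation set*.

The $\beta$-convex approximation sets are exactly the $(\beta,d)$-sets, by the following standard fact.

**Observation 2.2.** *If $P\subset\mathbb R^d$ is finite and $y\in\operatorname{conv}(P)+\mathbb R^d_{\geqq}$, then some convex combination $y'$ of at most $d$ points of $P$ satisfies $y'\leqq y$.*

*Proof.* Take a point of $\operatorname{conv}(P)$ below $y$ and move it in direction $-\mathbf 1$ to the boundary of $\operatorname{conv}(P)$. Then apply Carathéodory's theorem in a supporting hyperplane. ∎

**Assumption 2.3.** In Sections 4 and 5, instances are *convex*: the set $X$ is convex, and the $f_i$ are convex (minimization) or concave (maximization). Moreover, $f(X)\subseteq[\mathrm{LB},\mathrm{UB}]^d$ with $\mathrm{LB}>0$ and $R:=\log_2(\mathrm{UB}/\mathrm{LB})\ge1$.

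Both bounds use the same sequence of scales. Define

$$\pi_j:=\prod_{i=j}^{k}\frac{m-i+1}{2m-i+1}\quad(j=1,\dots,k+1),\qquad \gamma=\gamma(d,k):=\frac{m}{2(1-\pi_1)}.$$

Thus $\pi_1=\binom mk/\binom{2m}k\le2^{-k}$ and $\pi_{k+1}=1$. Given an accuracy $\delta\le1$ that is a power of $1/4$, let $s_j$ be the smallest integer power of two that is at least $\delta^{(1-\pi_j)\gamma/m}$.

**Lemma 2.4.** *We have $\sqrt\delta=s_1\le s_2\le\dots\le s_{k+1}=1$ and*

$$s_j^{-m}\,(s_{j+1}/s_j)^{m-j+1}=\Theta(\delta^{-\gamma})\qquad(j=1,\dots,k).\tag{1}$$

*Proof.* The first claim follows from the definitions, as the $\pi_j$ are nondecreasing. Up to the rounding, the left-hand side of (1) is $1/\delta$ raised to the power

$$\gamma(1-\pi_j)+\frac\gamma m(m-j+1)(\pi_{j+1}-\pi_j).$$

This equals $\gamma$ because $(m-j+1)(\pi_{j+1}-\pi_j)=m\pi_j$. ∎

Several scales are useful for the following reason. On a curved front, a point at distance $s$ from the target lies about $s^2$ above the tangent plane. It can thus receive weight $\delta/s^2$, which shifts the combination by about $\delta/s$. Distant points permit only small corrections, but there are many of them to choose from. The $j$th point of our combinations is taken at scale $s_j$ and corrects the error left by its predecessors.

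## 3 Foundations

Section 3.1 describes the local shape of a convex front without any smoothness assumption. Section 3.2 constructs point sets that come close to all affine subspaces of a given dimension. Section 3.3 shows how one point from each of $k$ such sets can be combined.

### 3.1 Symmetric Regions on the Front

Let $P\subset\mathbb R^d$ be finite and nonempty, and let $U:=\operatorname{conv}(P)+\mathbb R^d_{\geqq}$. For $u\in\mathbb R^m$, put

$$g(u):=\min\{t:(u,0)+t\mathbf 1\in U\},\qquad\varphi(u):=(u,0)+g(u)\mathbf 1\in U.$$

Every $y\in U$ satisfies $\varphi(y_1-y_d,\dots,y_m-y_d)\leqq y$.

Let $\Lambda:=\{\lambda\in\mathbb R^m_\geqq:\sum_i\lambda_i\le1\}$ be the projected weight set. Let $h(\lambda)$ be the minimum over $P$ of the weighted sum with weights $(\lambda,1-\sum_i\lambda_i)$. The function $h$ is concave, and separation gives

$$g(u)=\max_{\lambda\in\Lambda}\big(h(\lambda)-\lambda^\top u\big).\tag{2}$$

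Hence, $g$ is convex, piecewise linear, and $1$-Lipschitz. For $0<s\le1$, define

$$M_s(u):=\{w\in\mathbb R^m:\ \|w\|\le s,\ \ g(u+w)+g(u-w)-2g(u)\le s^2\}.$$

This is a full-dimensional symmetric polytope, and a variant of a Macbeath region. If $p$ is a subgradient of $g$ at $u$, then

$$0\le g(u+w)-g(u)-p^\top w\le s^2\qquad\text{for all }w\in M_s(u).\tag{3}$$

**Lemma 3.1.**

*(a) If $s\le s'$, then $M_s(u)\subseteq M_{s'}(u)\subseteq(s'/s)^2M_s(u)$.*

*(b) If $v\in\frac12M_s(u)$, then $\frac14M_s(u)\subseteq M_s(u+v)\subseteq2M_s(u)$.*

*Proof.* The second difference in the definition of $M_s(u)$ is convex in $w$ and vanishes at $0$. Its value at $tw$ is therefore at most $t$ times its value at $w$, for $0\le t\le1$. This gives (a).

For (b), let $G(w):=g(u+w)-g(u)-p^\top w\ge0$. If $w\in\frac12M_s(u)$, then $v\pm w\in M_s(u)$. By (3), we get $G(v+w)+G(v-w)-2G(v)\le2s^2$, so $w/2\in M_s(u+v)$.

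Conversely, let $w\in M_s(u+v)$. Then $G(v+w)+G(v-w)\le s^2+2G(v)\le s^2+G(2v)$. Since $\pm\frac23w=\frac23(v\pm w)+\frac13(-2v)$, convexity yields

$$G(\tfrac23w)+G(-\tfrac23w)\le\tfrac23\big(s^2+G(2v)+G(-2v)\big)\le\tfrac43s^2.$$

Thus, $w/2\in M_s(u)$. ∎

Near an edge of $U$, the volume of $M_s(u)$ can be far smaller than $s^m$. The next lemma shows that this is rare, even in the sense of second moments.

**Lemma 3.2.** *For every axis-parallel cube $Q\subset\mathbb R^m$ of side length $4$,*

$$\int_Q\operatorname{vol}(M_s(u))^{-2}\,du=O(s^{-2m}).$$

*Proof.* Consider the probability density on $\Lambda$ proportional to $\exp((h(\lambda)-\lambda^\top u)/s^2)$. Let $b(u)$ be its mean and $\Sigma(u)$ its covariance matrix. Differentiation under the integral shows that the map $u\mapsto u-b(u)$ has Jacobian $H(u):=I+\Sigma(u)/s^2$. This matrix is positive definite, so the map is injective. The image of $Q$ lies in $Q-\Lambda$, and therefore

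$$\int_Q\det H(u)\,du\le5^m.\tag{4}$$

It remains to show that $\operatorname{vol}(M_s(u))=\Omega(s^m\det H(u)^{-1/2})$ for each $u$.

Fix $u$ and put $\psi(\lambda):=(g(u)-h(\lambda)+\lambda^\top u)/s^2$. By (2), this convex function has minimum $0$ on $\Lambda$, say at $\lambda^*$. Let $K:=\{\lambda\in\Lambda:\psi(\lambda)\le1\}$. Convexity gives

$$\{\psi\le t\}\subseteq\lambda^*+t(K-\lambda^*)\qquad(t\ge1),\tag{5}$$

so $\int_\Lambda e^{-\psi}=\int_0^\infty e^{-t}\operatorname{vol}\{\psi\le t\}\,dt\le(1+m!)\operatorname{vol}(K)$.

For $w\in\mathbb R^m$, let $W:=\max_{\lambda,\lambda'\in K}w^\top(\lambda-\lambda')$. Some $\lambda^0\in K$ has $|w^\top(\lambda^0-b(u))|\ge W/2$. On the subset $\lambda^0+\frac14(K-\lambda^0)$ of $K$, we then have $|w^\top(\lambda-b(u))|\ge W/4$. As the density is proportional to $e^{-\psi}$, it follows that

$$w^\top\Sigma(u)w\ge\frac{4^{-m}}{e\,(1+m!)}\cdot\frac{W^2}{16}.$$

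Consequently, there is a constant $c>0$ such that $w^\top H(u)w\le cs^2$ implies both $\|w\|\le s$ and $W\le s^2/2$. For such $w$, (5) gives $|w^\top(\lambda-\lambda^*)|\le\frac{s^2}2\max\{1,\psi(\lambda)\}$ on $\Lambda$. By (2),

$$g(u\pm w)-g(u)\pm w^\top\lambda^*=\max_{\lambda\in\Lambda}\big(-s^2\psi(\lambda)\mp w^\top(\lambda-\lambda^*)\big)\le s^2/2.$$

Adding the two inequalities shows that $w\in M_s(u)$. Hence, $M_s(u)$ contains the ellipsoid $\{w:w^\top H(u)w\le cs^2\}$, which has the required volume. ∎

### 3.2 Nets for Affine Subspaces

Let $A$ be a symmetric polytope of full dimension in some linear space. An *Auerbach basis* of $A$ is a basis consisting of vertices of $A$ whose determinant has maximum absolute value. By Cramer's rule, every point of $A$ has all its coordinates in $[-1,1]$ with respect to such a basis.

**Lemma 3.3.** *Let $\kappa\ge1$ be a constant and $0\le q\le m$. Let $A\subseteq[-r_A,r_A]^m$ and $B\subseteq[-r_B,r_B]^m$ be full-dimensional symmetric polytopes, where $r_B\le r_A$. Then there is a set $T\subset\mathbb R^m$ with*

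$$|T|=O\big(r_A^{m-q}\,r_B^{q}/\operatorname{vol}(B)\big)$$

*that meets $z+(V\cap A)+B$ for every $z\in\kappa A$ and every $q$-dimensional linear subspace $V$. The implicit constant depends on $d$ and $\kappa$.*

*Proof.* Let $a^1,\dots,a^m$ be an Auerbach basis of $A$, and write $w_{[i]}$ for the coordinates of $w$ in this basis. For each $I\subseteq\{1,\dots,m\}$ with $|I|=q$, let $W_I:=\operatorname{span}\{a^i:i\notin I\}$. Let $L_I$ be the lattice generated by $1/m$ times an Auerbach basis of $B\cap W_I$. Its fundamental cell lies in $B\cap W_I$ and has volume $\Omega(\operatorname{vol}_{m-q}(B\cap W_I))$. Define

$$T:=\bigcup_I\Big\{w\in L_I+\sum_{i\in I}\tfrac1{m^2}\mathbb Za^i:\ \ |w_{[i]}|\le\kappa+1\text{ for }i\in I,\ \ \|w\|\le(\kappa+2)r_A\Big\}.$$

Only $O(1)$ cosets of each $L_I$ occur. Comparing volumes, each coset contributes $O(r_A^{m-q}/\operatorname{vol}_{m-q}(B\cap W_I))$ points. By the Brunn–Minkowski inequality, $B\cap W_I$ is a largest section of $B$ parallel to $W_I$. Hence, $\operatorname{vol}(B)=O(r_B^q\operatorname{vol}_{m-q}(B\cap W_I))$, and the bound on $|T|$ follows.

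Now let $z$ and $V$ be given. Write a basis of $V$ in our coordinates, and let $I$ index a $q\times q$ minor of maximum absolute value. By Cramer's rule, $V$ has a basis $(v^i)_{i\in I}$ whose $I$-coordinates form the identity matrix and whose other coordinates lie in $[-1,1]$. In particular, $v^i\in mA$.

Choose $t_i\in[0,1/m^2)$ with $z_{[i]}+t_i\in\frac1{m^2}\mathbb Z$ for $i\in I$. Then $v:=\sum_{i\in I}t_iv^i\in V\cap A$. Adding a suitable vector of $B\cap W_I$ rounds the $W_I$-component of $z+v$ to $L_I$. The resulting point satisfies both bounds in the definition of $T$. ∎

### 3.3 The Correction Scheme

The next lemma selects one vector per scale such that a combination with positive coefficients nearly vanishes. Each step but the last deliberately leaves an error in a new direction. This gives the following step one more dimension in which it need not be accurate. Put $\eta:=1/(3d^25^d)$.

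**Lemma 3.4.** *Let $D_1\supseteq\dots\supseteq D_{k+1}$ be symmetric convex bodies in $\mathbb R^m$. For $j=1,\dots,k$, let $T_j\subseteq\mathbb R^m$ meet*

$$z+\eta(V\cap D_j)+\eta D_{j+1}$$

*for every $z\in3D_j$ and every linear subspace $V$ of dimension $j-1$. Then there are $v_j\in T_j\cap4D_j$ and $\omega_j\in[\frac12,\frac32]$ with $\sum_{j=1}^k\omega_jv_j\in D_{k+1}$.*

*Proof.* Let $|\cdot|_j$ be the norm with unit ball $D_j$, and let $\operatorname{dist}_j$ be the associated distance. Note that $|\cdot|_j\le|\cdot|_{j+1}$. We construct $z_0=0,z_1,\dots,z_k$ such that, with $V_i:=\operatorname{span}\{z_1,\dots,z_i\}$,

$$|z_i|_{i+1}\le2\quad\text{and}\quad\operatorname{dist}_{i+1}(z_i,V_{i-1})\ge\tfrac12\qquad(1\le i<k).\tag{6}$$

In step $j$, the space $V_{j-1}$ has dimension $j-1$ by (6). If $j<k$, this dimension is less than $m$, and we can choose $e_j$ with $|e_j|_{j+1}=\operatorname{dist}_{j+1}(e_j,V_{j-1})=1$. For $j=k$, set $e_k:=0$. Since $e_j-z_{j-1}\in3D_j$, the set $T_j$ contains a point

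$$v_j=e_j-z_{j-1}+p_j+q_j\quad\text{with }p_j\in\eta(V_{j-1}\cap D_j),\ q_j\in\eta D_{j+1}.$$

Then $v_j\in4D_j$. The vector $z_j:=e_j+q_j$ satisfies (6) if $j<k$, and $z_k\in D_{k+1}$.

Write $p_j=\sum_{1\le i<j}b_{ji}z_i$. If $p\in V_i$ has $|p|_{i+1}\le t$, then (6) shows that its coefficient $b$ of $z_i$ satisfies $|b|\le2t$. Moreover, $|p-bz_i|_i\le|p-bz_i|_{i+1}\le5t$. Applying this for $i=j-1,\dots,1$ gives $|b_{ji}|\le5^d\eta$.

Finally, define $\omega_k:=1$ and $\omega_i:=\omega_{i+1}-\sum_{j>i}\omega_jb_{ji}$. By downward induction, $|\omega_i-\omega_{i+1}|\le\frac32d\,5^d\eta=\frac1{2d}$ and $\omega_i\in[\frac12,\frac32]$. Since $v_j=z_j-z_{j-1}+\sum_{i<j}b_{ji}z_i$, all $z_i$ with $i<k$ cancel in $\sum_j\omega_jv_j$. The sum therefore equals $z_k$. ∎

## 4 An Algorithm for Constructing $(\beta,k)$-Sets

We first approximate the part of $U$ inside a unit cube with an additive error. The multiplicative guarantees then follow by rescaling.

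**Algorithm 1.** *Input:* a finite set $P\subset\mathbb R^d$, a cube $y^0+[0,1]^d$, and a power $\delta\le1$ of $1/4$.

1. Put $u^0:=(y^0_i-y^0_d)_{i\le m}$ and $\Gamma:=u^0+(\delta\mathbb Z^m\cap[-1,1]^m)$.
2. For each $j=1,\dots,k$, start with $C_j=\emptyset$. While some point of $\Gamma$ lies outside $\bigcup_{c\in C_j}(c+\frac12M_{s_j}(c))$, add this point to $C_j$.
3. For each $j$ and each $c\in C_j$, let $T_{j,c}$ be the set from Lemma 3.3 for
$$A=\tfrac\eta{16}M_{s_j}(c),\qquad B=\tfrac\eta{16}(s_j/s_{j+1})^2M_{s_{j+1}}(c),\qquad q=j-1,\qquad\kappa=32/\eta.$$
4. Put $Z:=\bigcup_j\bigcup_{c\in C_j}(c+T_{j,c})$ and return $E:=\varphi(Z)$.

**Proposition 4.1.** *Algorithm 1 returns a set $E\subset U$ with $|E|=O(\delta^{-\gamma})$. For each $y\in U\cap(y^0+[0,1]^d)$, some convex combination $y'$ of at most $k$ points of $E$ satisfies $y'\leqq y+4d\delta\mathbf 1$. For rational input, the running time is polynomial in the encoding length and $1/\delta$.*

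*Proof.* *Cardinality.* Fix $j$ and abbreviate $M:=M_{s_j}$ and $M':=M_{s_{j+1}}$. The sets $N_c:=c+\frac1{32}M(c)$, $c\in C_j$, are pairwise disjoint. Indeed, suppose that $u\in N_c\cap N_{c'}$, where $c$ was chosen before $c'$. Lemma 3.1(b) gives $M(c')\subseteq4M(u)\subseteq8M(c)$. Hence, $c'-c\in\frac9{32}M(c)$, contradicting Step 2.

Lemma 3.3 with $r_A=s_j$ and $r_B=s_j^2/s_{j+1}$ yields

$$|T_{j,c}|=O\left(\Big(\frac{s_{j+1}}{s_j}\Big)^{m-j+1}\frac{s_{j+1}^m}{\operatorname{vol}M'(c)}\right).$$

For $u\in N_c$, Lemma 3.1 gives $M(u)\subseteq2M(c)$ and $M'(u)\subseteq2M'(c)$. All sets $N_c$ lie in $Q:=u^0+[-2,2]^m$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$\sum_{c\in C_j}\frac1{\operatorname{vol}M'(c)}=O\left(\int_Q\frac{du}{\operatorname{vol}M(u)\cdot\operatorname{vol}M'(u)}\right)=O\big(s_j^{-m}s_{j+1}^{-m}\big).$$

Together with (1), this shows that $\sum_c|T_{j,c}|=O(\delta^{-\gamma})$.

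*Correctness.* Let $u\in\Gamma$ and put

$$D_j:=\frac\delta{4s_j^2}M_{s_j}(u),\qquad T_j:=\frac\delta{s_j^2}(Z-u).$$

The bodies $D_j$ are nested by Lemma 3.1(a). After rescaling, the hypothesis of Lemma 3.4 asks that $Z$ meet

$$u+z+\tfrac\eta4\big(V\cap M_{s_j}(u)\big)+\tfrac\eta4(s_j/s_{j+1})^2M_{s_{j+1}}(u)\tag{7}$$

whenever $z\in\frac34M_{s_j}(u)$ and $\dim V=j-1$.

Choose $c\in C_j$ with $u-c\in\frac12M_{s_j}(c)\subseteq\frac12M_{s_{j+1}}(c)$, and let $A$ and $B$ be as in Step 3. By Lemma 3.1(b), the set (7) contains $u+z+(V\cap A)+B$. The same lemma gives $u-c+z\in2M_{s_j}(c)=\kappa A$. Thus, $c+T_{j,c}$ meets (7).

Lemma 3.4 now provides points $u+w_j\in Z$ with $w_j\in M_{s_j}(u)$ and numbers $t_j=\omega_j\delta/s_j^2$ with $\|\sum_jt_jw_j\|\le\delta/4$. Since $t_1=\omega_1\ge\frac12$, the weights $\theta_j:=t_j/\sum_it_i$ satisfy

$$\theta_j\le3\delta/s_j^2\qquad\text{and}\qquad\Big\|\sum_j\theta_jw_j\Big\|\le\delta/2.$$

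Subgradients of $g$ have $\ell_1$-norm at most $1$, so (3) gives $\sum_j\theta_jg(u+w_j)\le g(u)+\delta/2+3k\delta$. Consequently,

$$\sum_j\theta_j\varphi(u+w_j)\leqq\varphi(u)+(3k+1)\delta\mathbf 1.$$

For $y$ as in the statement, the point $u':=(y_i-y_d)_{i\le m}$ lies within distance $\delta/2$ of some $u\in\Gamma$. Then $\varphi(u)\leqq\varphi(u')+\delta\mathbf 1\leqq y+\delta\mathbf 1$. The claim follows from $3k+2\le4d$.

*Running time.* As the dimension is fixed, the affine pieces of $g$ can be listed in polynomial time. Each $M_s(c)$ is described by the cube constraints and one inequality per pair of pieces. The grid $\Gamma$ has $O(\delta^{-m})$ points, and Auerbach bases are found by enumerating tuples of vertices. Each $T_{j,c}$ consists of polynomially many lattice points in rational polytopes of fixed dimension. These can be listed by bisection with the algorithm of Lenstra (1983). ∎

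**Theorem 4.2.** *Let $S_0$ be a finite $\beta$-convex approximation set of a convex instance, and let $0<\varepsilon\le1$. Then there is a $((1+\varepsilon)\beta,k)$-set of cardinality $O(R^{d-1}\varepsilon^{-\gamma})$ for minimization and $O(\varepsilon^{-\gamma})$ for maximization. Its members are convex combinations of solutions in $S_0$. For rational data, their coefficients can be computed in time polynomial in $1/\varepsilon$ and the encoding length of $f(S_0)$, $\mathrm{LB}$, and $\mathrm{UB}$.*

*Proof.* *Minimization.* Let $P:=f(S_0)$. Cover $[\mathrm{LB},\mathrm{UB}]^d$ by the boxes

$$\prod_{i=1}^d\,[2^{a_i}\mathrm{LB},\,2^{a_i+1}\mathrm{LB}],\qquad a\in\{0,\dots,\lceil R\rceil-1\}^d.$$

Group the boxes whose indices differ by multiples of $\mathbf 1$. There are at most $d\lceil R\rceil^m$ groups. In each group, keep the lowest box that meets $U$, if there is one. Every point of this box lies weakly below every point of a higher box of its group. Hence, each $y\in\operatorname{conv}(P)$ lies weakly above a point of $U$ in a kept box.

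Rescale the objectives so that a given kept box becomes $[1,2]^d$, and run Algorithm 1 with the largest admissible $\delta\le\varepsilon/(4d)$. In this box, an additive error $\varepsilon$ is a factor of at most $1+\varepsilon$. For each returned point $e\in U$, linear programming yields a convex combination of $P$ below $e$. The same combination of solutions is feasible, and its image lies below $e$ because the objectives are convex. These solutions, collected over all kept boxes, form the required set.

*Maximization.* Rescale so that each objective has maximum $1$ on $S_0$. Averaging $d$ maximizers gives a point $\bar y\in\operatorname{conv}f(S_0)$ with $\bar y\geqq\frac1d\mathbf 1$. Put $\varepsilon':=\varepsilon/(1+\varepsilon)$. Run Algorithm 1 on $-f(S_0)$ and the cube $[-1,0]^d$ with the largest admissible $\delta\le\varepsilon'/(4d^2)$, and negate the output.

Replace each resulting point $e$ by $(1-\varepsilon')e+\varepsilon'\bar y$. The new points lie in $\operatorname{conv}f(S_0)-\mathbb R^d_\geqq$. For each $y\in\operatorname{conv}f(S_0)$, some convex combination of at most $k$ of them is at least

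$$(1-\varepsilon')\big(y-\tfrac{\varepsilon'}d\mathbf 1\big)+\tfrac{\varepsilon'}d\mathbf 1\ \geqq\ \frac y{1+\varepsilon}.$$

Feasible solutions are obtained as before, now using concavity. ∎

**Corollary 4.3.** *Every convex instance has a $(1+\varepsilon,k)$-set of the cardinality stated in Theorem 4.2. For multiobjective linear programs with a bounded feasible set and positive objective values, such a set can be computed in fully polynomial time.*

*Proof.* A multiplicative grid on $[\mathrm{LB},\mathrm{UB}]^d$ yields a finite $(1+\varepsilon/3)$-approximation set. For linear programs, the algorithm of Helfrich et al. (2023), applied to the basic feasible solutions, computes a $(1+\varepsilon/3)$-convex approximation set in fully polynomial time. In both cases, apply Theorem 4.2 with $\varepsilon/3$. ∎

## 5 A Matching Lower Bound

We say that $u\in\mathbb R^m$ is *$\delta$-represented* by $Z\subseteq\mathbb R^m$ if there are $u_1,\dots,u_k\in Z$, not necessarily distinct, and convex weights $\theta_1,\dots,\theta_k$ with

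$$\Big\|\sum_i\theta_i(u_i-u)\Big\|\le\delta\qquad\text{and}\qquad\sum_i\theta_i\|u_i-u\|^2\le\delta.\tag{8}$$

We first bound the size of sets that represent a whole cube. We then show that approximation on a curved front forces (8).

**Proposition 5.1.** *Let $0<\delta\le1$. If every point of $[0,1]^m$ is $\delta$-represented by $Z$, then $|Z|=\Omega(\delta^{-\gamma})$.*

*Proof.* We may assume that $N:=|Z|$ is finite and, after rounding up, that $\delta$ is a power of $1/4$. Call $u\in[0,1]^m$ *regular* if, for every $t>0$, at most $C_0Nt^m$ points of $Z$ lie within distance $t$ of $u$. Apply the weak-type Hardy–Littlewood maximal inequality to the counting measure of $Z$. It shows that, for a sufficiently large constant $C_0$, the regular points have measure at least $1/2$.

*Assigning labels.* For a regular point $u$, fix a representation and order it such that the distances $r_i:=\|u_i-u\|$ are nondecreasing. By (8), $r_1\le s_1$. Let $j\le k$ be maximal such that $r_i\le s_i$ for all $i\le j$.

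For $i>j$, we have $r_i>s_{j+1}$. Since $\|u_i-u_1\|\le2r_i$, this implies $\sum_{i>j}\theta_i\|u_i-u_1\|\le2\delta/s_{j+1}$. Using (8) and $s_{j+1}\le1$, we obtain

$$\Big\|u-u_1-\sum_{i=2}^j\theta_i(u_i-u_1)\Big\|\le\frac{3\delta}{s_{j+1}}.\tag{9}$$

For $2\le i\le j$, let $\sigma_i$ be the smallest power of two that is at least $\max\{r_i,s_1\}$. Then $s_1\le\sigma_i\le s_i$. From $\theta_i\le1$ and $\theta_ir_i^2\le\delta=s_1^2$, it follows that

$$\theta_i\|u_i-u_1\|\le2\theta_ir_i\le\frac{2\delta}{\max\{r_i,s_1\}}\le\frac{4\delta}{\sigma_i}.\tag{10}$$

Assign to $u$ the label $(j;\sigma_2,\dots,\sigma_j;u_1,\dots,u_j)$.

*Volume per label.* By (9) and (10), all points with a given label lie in a translate of the sum of $j-1$ fixed segments of lengths at most $4\delta/\sigma_i$ and a cube of radius $3\delta/s_{j+1}$. The $i$th segment is covered by $O(s_{j+1}/\sigma_i)$ such cubes. The sum thus has volume

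$$O\Big((\delta/s_{j+1})^m\prod_{i=2}^j\frac{s_{j+1}}{\sigma_i}\Big).$$

*Number of labels.* Fix $j$ and the $\sigma_i$. There are at most $N$ choices for $u_1$. For each $u_1$ that occurs, fix one regular point $u^*$ within distance $s_1$ of it. Every $u_i$ occurring with $u_1$ lies within distance $2\sigma_i$ of $u_1$, hence within $3\sigma_i$ of $u^*$. This leaves $O(N\sigma_i^m)$ choices for $u_i$.

*Summation.* We have $\sum_{\sigma_i}\sigma_i^{m-1}=O(s_i^{m-1})$. For $m\ge2$, this is a geometric sum. For $m=1$, it occurs only if $k=2$, in which case $s_1=s_2$ and the sum has one term. The regular points with a given $j$ are therefore covered by a set of volume

$$O\Big(N^j\,\delta^m\,s_{j+1}^{-(m-j+1)}\prod_{i=2}^js_i^{m-1}\Big).$$

Multiplying the first $j$ instances of (1) gives

$$\delta^{-m}\,s_{j+1}^{m-j+1}\prod_{i=2}^js_i^{-(m-1)}=\Theta(\delta^{-j\gamma}).$$

Hence, $\frac12\le O\big(\sum_{j=1}^k(N\delta^\gamma)^j\big)$, which forces $N=\Omega(\delta^{-\gamma})$. ∎

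Let $F:=\{y\in\mathbb R^d_{>0}:\prod_iy_i=1\}$ and $\tau:=1/(8d)$. Define $\chi(y):=((y_i-1)/\tau)_{i\le m}$. The patch $F_0:=\{y\in F:\chi(y)\in[0,1]^m\}$ lies in $[2^{-1/4},2^{1/4}]^d$, and $\chi$ maps it bijectively onto $[0,1]^m$.

**Lemma 5.2.** *Let $\varepsilon$ be sufficiently small and $y\in F_0$. Suppose that a convex combination of $y^1,\dots,y^k\in F$ satisfies $\sum_\ell\theta_\ell y^\ell\leqq(1+\varepsilon)y$. Then $\chi(y)$ is $O(\varepsilon)$-represented by those points $\chi(y^\ell)$ for which $y^\ell_1,\dots,y^\ell_m\in[\frac12,4]$.*

*Proof.* Put $z^\ell_i:=y^\ell_i/y_i$ and $\Psi(z):=\sum_{i=1}^d(z_i-1-\ln z_i)\ge0$. Since $\prod_iz_i^\ell=1$, we have $\Psi(z^\ell)=\sum_i(z_i^\ell-1)$. The components of $\sum_\ell\theta_\ell(z^\ell-\mathbf 1)$ are thus at most $\varepsilon$ and have a nonnegative sum. Consequently,

$$\Big\|\sum_\ell\theta_\ell(z^\ell-\mathbf 1)\Big\|\le m\varepsilon\qquad\text{and}\qquad\sum_\ell\theta_\ell\Psi(z^\ell)\le d\varepsilon.$$

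On $[\frac12,2]^d$, we have $\Psi(z)\ge\|z-\mathbf 1\|^2/8$. Outside this box, $\Psi(z)=\Omega(1+\|z-\mathbf 1\|)$. The indices with $z^\ell$ outside the box therefore have total weight $O(\varepsilon)$ and contribute $O(\varepsilon)$ to the first sum. Discard them and renormalize the weights. Now (8) holds with $\delta=O(\varepsilon)$, because $\chi_i(y^\ell)-\chi_i(y)=y_i(z_i^\ell-1)/\tau$. ∎

**Theorem 5.3.** *For every $R\ge1$, there are convex instances such that, for all $\varepsilon$ below a constant depending only on $d$, every $(1+\varepsilon,k)$-set has cardinality $\Omega(R^{d-1}\varepsilon^{-\gamma})$ for minimization and $\Omega(\varepsilon^{-\gamma})$ for maximization.*

*Proof.* In both instances, $f$ is the identity. Let $S$ be a $(1+\varepsilon,k)$-set.

*Minimization.* Let $X:=\{y\in[2^{-R/2},2^{R/2}]^d:\prod_iy_i\ge1\}$. Scale each point of $S$ down onto $F$. This preserves the approximation property, which is all we use below.

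Consider the $\Omega(R^m)$ centers $y^0\in F$ with $y_i^0=16^{n_i}$ for $i\le m$, where the $n_i$ are integers in $[0,R/(16m)]$. Each center lies in $[2^{-R/4},2^{R/4}]^d$, so its component-wise product with $F_0$ lies in $X$. Component-wise division by $y^0$ preserves $F$. By Lemma 5.2 and Proposition 5.1, $S$ contains $\Omega(\varepsilon^{-\gamma})$ points with $y_i/y_i^0\in[\frac12,4]$ for all $i\le m$. These regions are disjoint for different centers.

*Maximization.* Let $X:=\{y\in[1,2]^d:\|y\|_2\le\frac32\sqrt d\}$, and scale each point of $S$ up onto the sphere of radius $\frac32\sqrt d$. The positive points $y$ of this sphere with $y_1,\dots,y_m\in[\frac32,\frac32+\tau]$ belong to $X$. If $\bar y=\sum_\ell\theta_\ell y^\ell$ approximates such a point, then $\bar y-y\geqq-\varepsilon y$ and

$$0\le\sum_\ell\theta_\ell\|y^\ell-y\|_2^2=2y^\top(y-\bar y)=O(\varepsilon).$$

The inequalities $y^\top(\bar y-y)\le0$ and $\bar y-y\geqq-\varepsilon y$ also give $\|\bar y-y\|=O(\varepsilon)$. After projecting to the first $m$ coordinates and rescaling, Proposition 5.1 applies. ∎

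The bounds also hold for finite instances and for linear programs, which may then depend on $\varepsilon$. To see this, replace $X$ by a finite $(1+\varepsilon)$-approximation set of $X$ or by its convex hull. Any $(1+\varepsilon,k)$-set of the new instance is a $((1+\varepsilon)^2,k)$-set of $X$.

## 6 Nonconvex Instances

Algorithm 1 stores convex combinations of solutions, which are not feasible in combinatorial problems. We first determine the quality that remains attainable and then turn to cardinality.

### 6.1 Approximation Quality

In this subsection, objective values are only required to be nonnegative.

**Proposition 6.1.** *In a minimization instance, every $\beta$-convex approximation set is a $(\beta d/k,k)$-set.*

*Proof.* By Observation 2.2, combinations of $d$ images suffice. The $k$ largest coefficients sum to at least $k/d$. Discard the others and renormalize. ∎

No analog holds for maximization with $k<d$. If the images are the unit vectors and $\frac1{2d}\mathbf 1$, then the unit vectors form a $1$-convex approximation set, but every combination of $k$ of them has a zero component.

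By Proposition 6.1, the algorithm of Helfrich et al. (2023) computes $((1+\varepsilon)d/k,k)$-sets for the $d$-objective minimum $s$-$t$-cut problem in fully polynomial time. We show that this is optimal under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010).

For a vertex set $A$ of an edge-weighted graph, let $\mu(A)$ be its total weighted degree and $\partial(A)$ the weight of the edges leaving it. Both are divided by the total weighted degree of the graph. We use SSEH only through the main theorem of Raghavendra, Steurer, and Tulsiani (2012). It states that, under SSEH, the following cases are NP-hard to distinguish for every fixed $d$ and every sufficiently small constant $\xi>0$:

- **Yes:** The vertex set has a partition $V_1,\dots,V_d$ with $\mu(V_i)=1/d$ and $\partial(V_i)\le2\xi/d$ for all $i$.
- **No:** Every vertex set $A$ satisfies $\partial(A)\ge\Pr[G_1\le t<G_2]-\xi$. Here, $G_1,G_2$ are standard Gaussians with correlation $1-\xi/2$, and $\Pr[G_1\le t]=\mu(A)$.

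**Theorem 6.2.** *Assume SSEH, and let $1\le k<d$ and $1\le\beta<d/k$. Then it is NP-hard to compute a $(\beta,k)$-set for the $d$-objective minimum $s$-$t$-cut problem in undirected graphs.*

*Proof.* Choose $\zeta>0$ with $k\beta(1/d+\zeta)<1-2\zeta$. Constants in this proof may depend on $\zeta$.

If $\mu(A)\in[\zeta,1-\zeta]$, the Gaussian probability above is $\Omega(\sqrt\xi)$. Indeed, $G_1$ lies within $\sqrt\xi$ below the threshold with probability $\Omega(\sqrt\xi)$, and $G_2$ then exceeds the threshold with probability $\Omega(1)$. For small $\xi$, we can thus fix an integer $K=O(1/\sqrt\xi)$ such that $K\partial(A)\ge1$ for all these sets in the No case. We choose $\xi$ so small that also $2dK\xi\le\zeta$.

Given a graph on $V$, take $d-1$ copies with vertex sets $V\times\{\ell\}$, $\ell=1,\dots,d-1$. Scale their edge costs so that separating a set $A$ within one copy costs $K\partial(A)$ in every objective. Identify all $(v,0)$ with the source and all $(v,d)$ with the sink. For $i=1,\dots,d$, join $(v,i-1)$ to $(v,i)$ by an edge of cost $\mu(\{v\})$ in objective $i$ and cost $0$ in the others.

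A cut is described by its source sides $A_1,\dots,A_{d-1}$ in the copies. With $A_0:=V$ and $A_d:=\emptyset$, its objective values are

$$f_i=\mu(A_{i-1}\triangle A_i)+K\sum_{\ell=1}^{d-1}\partial(A_\ell).$$

In the Yes case, the sets $A_\ell:=V_{\ell+1}\cup\dots\cup V_d$ give $f_i\le1/d+\zeta$ for all $i$. In a combination of $k$ images that approximates this cut, some coefficient is at least $1/k$. Every $(\beta,k)$-set therefore contains a cut with $\max_if_i\le k\beta(1/d+\zeta)<1-2\zeta$.

In the No case, no such cut exists. If some $\mu(A_\ell)$ lies in $[\zeta,1-\zeta]$, all objective values are at least $1$. Otherwise, there is an $i$ with $\mu(A_{i-1})>1-\zeta$ and $\mu(A_i)<\zeta$, so $f_i>1-2\zeta$. Inspecting a $(\beta,k)$-set thus distinguishes the two cases. ∎

### 6.2 Cardinality

**Proposition 6.3.** *Every finite minimization instance with values in $[\mathrm{LB},\mathrm{UB}]$ and $R\ge1$ has a $(1+\varepsilon,k)$-set of cardinality $O(R^{d-1}\varepsilon^{-(2d-k-1)/2})$.*

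*Proof.* The case $k=1$ is the bound of Papadimitriou and Yannakakis (2000), so let $k\ge2$. Group the boxes as in Theorem 4.2, keep the lowest box of each group that contains an image, and rescale it to $[1,2]^d$. Split its solutions into $O(\varepsilon^{-(d-k)})$ classes, within which each of the last $d-k$ objectives varies by at most $\varepsilon$.

In each class, apply Proposition 4.1 to the first $k$ objectives with additive error $\varepsilon$. This gives $O(\varepsilon^{-(k-1)/2})$ points. By Observation 2.2 in dimension $k$, each point lies above a combination of $k$ images from the class. Store the corresponding solutions. Every image in the class is then approximated by a combination of stored images from that class. A second application of Observation 2.2 in dimension $k$ reduces this combination to $k$ images. ∎

For $d=3$ and $k=2$, the exponent of nonconvex instances thus lies in $[6/5,3/2]$. The next result explains why a proof of the value $6/5$ would be difficult.

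**Proposition 6.4.** *Suppose that every finite triobjective minimization instance with images in $[1,2]^3$ has $(1+\varepsilon,2)$-sets of cardinality $O(\varepsilon^{-\nu})$. Then any $n\ge3$ points in the unit square span a triangle of area $O(n^{-2/(3\nu-2)})$.*

*Proof.* Let the smallest triangle have area $r^2>0$. A square of side $r$ contains at most two of the points, so $\Omega(n)$ of them have pairwise distances at least $r$. Each of these points has distance $\Omega(r^2)$ from every segment between others.

Scale this subset by $r/2$, and let $Z\subset[0,1]^2$ be the union of its translates by the vectors in $r\mathbb Z^2\cap[0,\frac12]^2$. Then $|Z|=\Omega(n/r^2)$. Distinct points of $Z$ have distance $\Omega(r^2)$, and distinct translates have distance at least $r/2$.

Let $\delta:=cr^3$ for a small constant $c$. Suppose that $u\in Z$ is $\delta$-represented by $u_1,u_2\in Z\setminus\{u\}$. These points cannot both belong to the translate of $u$, since $u$ would have distance $\Omega(r^3)$ from their segment. So assume that $u_2$ belongs to another translate. By (8), $\theta_2\le1/2$ and $\theta_2\|u_2-u\|=O(\delta/r)$. This gives $\|u_1-u\|=O(cr^2)$, a contradiction.

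Take the points of $F_0$ corresponding to $Z$, scaled into $[1,2]^3$, as the images of an instance. By Lemma 5.2, for a suitable $\varepsilon=\Theta(r^3)$, every $(1+\varepsilon,2)$-set contains all solutions. Hence, $n/r^2=O(r^{-3\nu})$, which is the claim. ∎

For $\nu=6/5$, the conclusion is a triangle of area $O(n^{-5/4})$. The best published bound known to us is $n^{-7/6+o(1)}$ (Cohen, Pohoata, and Zakharov, 2025), and any $\nu<26/21$ would improve its exponent.

## 7 Conclusion

Classic and convex approximation sets are the two ends of a scale indexed by the number of solutions per combination. For convex instances, the worst-case cardinality is now known along the whole scale, and a few solutions per combination give almost all of the saving. For combinatorial problems such as minimum $s$-$t$-cut, under SSEH, every restriction $k<d$ excludes an approximation scheme.

The exponent for nonconvex instances with $1<k<d$ remains open. Moreover, the constants in Algorithm 1 grow quickly with $d$, and we have not tested it computationally. A practical variant that retains the optimal exponent would be of interest.
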